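\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\diff}[1]{\,\mathrm{d}#1}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Diffusion limits of SPI in Hilbert space]{Diffusion limits of stochastic proximal iterations for maximal monotone operators in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
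The stochastic proximal iteration is an implicit Euler method with noise. Without noise, the implicit Euler method converges for every maximal monotone operator $A$ on a separable Hilbert space. We prove that this remains true for $\mathrm{d}X+AX\diff{t}\ni a(X)\diff{t}+B(X)\diff{W}$, where $a$ and $B$ are Lipschitz and $B$ takes Hilbert--Schmidt values. The iterates converge in mean square to the unique solution, in a sense that extends B\'enilan's. No coercivity, growth, compactness or interior point is assumed. In particular, the associated stochastic variational inequality has exactly one solution for every proper, convex, lower semi-continuous energy. If the noise is tangent to the closed affine hull of the domain of $A$, which is automatic for dense domains, then all consistent firmly non-expansive schemes have the same limit. This covers spatial discretizations without step size restrictions and randomly sampled convex functions without constraint qualifications. The tangency condition cannot be dropped. As an application, we find the limit law and the exact asymptotic mean-square error of the stochastic proximal iteration with steps $\eta/k$. Here we assume strong convexity in expectation, a sufficiently large $\eta$, and tangential noise of finite variance and a generalized directional derivative at the minimizer. The limit law need not be Gaussian.
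\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real separable Hilbert space, and suppose that we want to find a minimizer $w^*$ of
\begin{equation*}
  F(w)=\E_{\xi}[f(w,\xi)],
\end{equation*}
where every $f(\cdot,\xi)$ is convex. The \emph{stochastic proximal iteration} (SPI) draws independent samples $\xi^k$ and sets
\begin{equation}\label{eq:SPI}
  w^{k+1}=\big(I+\alpha_k\partial f(\cdot,\xi^k)\big)^{-1}w^k .
\end{equation}
This is an implicit Euler step for the gradient flow of $F$, with a random operator in place of $\partial F$. Eisenmann, Stillfjord \& Williamson \cite{ESW} proved that $\E\|w^k-w^*\|^2\le C/k$ for $\alpha_k=\eta/k$ and large enough $\eta$. They assume strong convexity in expectation, a moment bound at $w^*$ and a local Lipschitz condition on the gradients. They also point out that the deterministic method needs no Lipschitz condition.

Indeed, the deterministic theory needs no regularity at all. For every maximal monotone $A$, the implicit Euler method for $\dot X+AX\ni0$ converges \cite{Komura,CL}, and its limit is characterized by B\'enilan's inequalities \cite{Benilan,Brezis}. The limit is unchanged if $A$ is approximated \cite{BP} or if a convex energy is split into parts \cite{KM}. These facts are the reason why implicit methods can be trusted on stiff problems. We ask whether they survive the noise.

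The noise that matters has Brownian size. To see this, let $g(\xi)\in\partial f(w^*,\xi)$ have mean zero and take a constant step $\alpha$. The normalized error $x^k=(w^k-w^*)/\sqrt\alpha$ satisfies
\begin{equation*}
  x^{k+1}=J_k\big(x^k-\sqrt{\alpha}\,g(\xi^k)\big)
\end{equation*}
with random resolvents $J_k$ that fix the origin. This is a discretization of an inclusion of the form
\begin{equation}\label{eq:SDI}
  \mathrm{d}X+AX\diff{t}\ni a(X)\diff{t}+B(X)\diff{W},\qquad X_0=x_0 .
\end{equation}
Such inclusions also describe reflected diffusions and singular stochastic partial differential equations.

In finite dimensions, \eqref{eq:SDI} was solved by Tanaka \cite{Tanaka} and C\'epa \cite{Cepa}. They use an interior point of the domain of $A$ to bound the total variation of the drift. Implicit schemes in this setting are analyzed in Pettersson \cite{Pettersson} and Eisenmann et al.\ \cite{EKKL}. In infinite dimensions, the domain typically has no interior. Convergence of the implicit scheme is known under coercivity and growth conditions, see Gy\"ongy \& Millet \cite{GM}. The closest general existence result is due to R\u{a}\c{s}canu \cite{Rascanu}. He assumes an interior-type inequality relative to an auxiliary Banach space, solves the equation for noise in that space, and defines solutions for other noise by closure.

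For $A=\partial F$, one can instead use the stochastic variational inequalities of Bensoussan \& R\u{a}\c{s}canu \cite{BR}. The difficulty is then uniqueness. It has been obtained under conditions that tie the noise to the energy, for example in Barbu \& R\"ockner \cite{BaR}, Gess \& R\"ockner \cite{GR} and Gess \& T\"olle \cite{GT}. The last of these also studies approximation of the energy. For the total variation flow, Ba\v{n}as \& Ondrej\'at \cite{BO} prove convergence in probability of an implicit scheme provided that pathwise uniqueness holds.

For SPI itself, error bounds without smoothness are given in Asi \& Duchi \cite{AD} and Richt\'arik, Sadiev \& Demidovich \cite{RSD}, and almost sure weak convergence in Pischke \cite{Pischke}. Its relation to the deterministic flow is studied in Bianchi \& Hachem \cite{BH} and Eisenmann \& Stillfjord \cite{ES}. Limit laws for SPI and related methods are known for smooth problems \cite{Walk,TA,AD}, for certain constrained problems in $\R^d$ \cite{BK}, and along active manifolds in $\R^d$ \cite{DDJ}.

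We show that convergence, characterization of the limit, approximation and random splitting all extend to \eqref{eq:SDI} with no regularity of $A$. The last two require the noise to be tangent to the closed affine hull of the domain, and they can fail otherwise. We then derive the limit law of $\sqrt k(w^k-w^*)$ under Assumption~\ref{ass:f} below, which allows the ``Hessian'' to be unbounded, nonlinear and multi-valued. The interior estimate that we use goes back to \cite{Tanaka,Cepa}, the reduction to regular noise to \cite{Rascanu}, and the comparison with points of the graph to \cite{Benilan}. Existence alone is therefore close to \cite{Rascanu}. To our knowledge, the uniqueness and convergence statements are new in this generality. They rest on a construction of approximate solutions that move inside the convex hull of finitely many points of the graph of $A$.

Section~\ref{sec:ass} contains the assumptions and the three main theorems. The approximate solutions are constructed and used in Section~\ref{sec:prel}, and the theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives examples and a counterexample, and Section~\ref{sec:concl} concludes.

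\section{Assumptions and main theorems}\label{sec:ass}

Fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions. Let $W$ be a cylindrical $(\F_t)$-Wiener process on a separable Hilbert space $U$, and let $\mathcal L_2(U,H)$ be the space of Hilbert--Schmidt operators. We identify operators with their graphs and write $\|X\|_\infty=\sup_{t\le T}\|X_t\|$.

An \emph{input} is a process $R_t=\int_0^t b_s\diff{s}+M_t$ in $H$, where $b$ is progressively measurable and square integrable, and $M$ is a continuous square integrable martingale with $M_0=0$. We denote by $\qv{R}=\qv{M}$ the scalar quadratic variation and set
\begin{equation*}
  Q_t(R)=\int_0^t\|b_s\|^2\diff{s}+\qv{M}_t,\qquad |R|^2=\E[Q_T(R)] .
\end{equation*}

\begin{assumption}\label{ass:A}
The operator $A\subset H\times H$ is maximal monotone and $x_0\in\overline{\dom A}$. The maps $a\colon H\to H$ and $B\colon H\to\mathcal L_2(U,H)$ are Lipschitz continuous.
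\end{assumption}

Let $H_A$ be the closed linear span of $\dom A-\dom A$, with orthogonal projection $P_A$. An input is \emph{tangential} if $M$ takes values in $H_A$. If $(z,v)\in A$ and $y\perp H_A$, then $(z,v+y)\in A$ by maximality. Hence
\begin{equation}\label{eq:normal}
  (I+\alpha A)^{-1}(x+y)=(I+\alpha A)^{-1}x\qquad\text{for }x\in H,\ y\perp H_A .
\end{equation}
The operator thus absorbs the part of the noise that is orthogonal to $H_A$, and only $P_AB$ enters the following definition.

\begin{definition}\label{def:sol}
A continuous adapted process $X$ with $X_0=x_0$ is an \emph{integral solution} for the tangential input $R$ if for every $(z,v)\in A$, almost surely for all $s\le t$,
\begin{equation}\label{eq:Benilan}
\begin{split}
  \|X_t-z\|^2\le{}&\|X_s-z\|^2-2\int_s^t(v,X_r-z)\diff{r}\\
  &+2\int_s^t(X_r-z,\mathrm{d}R_r)+\qv{R}_t-\qv{R}_s .
\end{split}
\end{equation}
A \emph{solution} of \eqref{eq:SDI} is a process $X$ with $\E\|X\|_\infty^2<\infty$ that is an integral solution for
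$R[X]=\int_0^\cdot a(X)\diff{s}+\int_0^\cdot P_AB(X)\diff{W}$.
\end{definition}

Without noise, this is B\'enilan's definition. By It\^o's formula, it includes the solutions of \cite{Tanaka,Cepa}. Below, $0=t_0<\dots<t_K=T$ is a partition with steps $\alpha_k=t_{k+1}-t_k$, and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:A} hold.
\begin{enumerate}[label=(\roman*)]
\item The inclusion \eqref{eq:SDI} has exactly one solution $X$.
\item The iterates
\begin{equation}\label{eq:Euler}
  w^{k+1}=(I+\alpha_kA)^{-1}\big(w^k+\alpha_ka(w^k)+B(w^k)\Delta W_k\big),\qquad w^0=x_0,
\end{equation}
satisfy $\E\big[\max_k\|w^k-X_{t_k}\|^2\big]\to0$ as $\max_k\alpha_k\to0$.
\item Let $A=\partial F$ with $F$ proper, convex and lower semi-continuous. Then $X$ is the only progressively measurable element of $L^2(\Omega\times[0,T];H)$ with $\E\int_0^TF(X)\diff{s}<\infty$ that satisfies
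\begin{equation}\label{eq:SVI}
\begin{split}
 &\E\|X_t-Z_t\|^2+2\E\int_0^t\big(F(X)-F(Z)\big)\diff{s}\\
 &\quad\le\E\|x_0-Z_0\|^2+\E\int_0^t\Big(2(a(X)-G,X-Z)+\|P_AB(X)-\Phi\|_{\mathcal L_2}^2\Big)\diff{s}
\end{split}
\end{equation}
for almost every $t$, whenever $Z=Z_0+\int_0^\cdot G\diff{s}+\int_0^\cdot\Phi\diff{W}$ is an It\^o process with square integrable $Z_0$, $G$, $\Phi$ and with $\E\int_0^TF(Z)\diff{s}<\infty$.
\end{enumerate}
\end{theorem}

In practice, the resolvent of $A$ is replaced by a cheaper and possibly random map. Recall that $J$ is firmly non-expansive if $\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2$ for all $x,y$. In the next assumption, $t_k$, $\alpha_k$, $J_k$ and $p_k$ depend on $n$.

\begin{assumption}\label{ass:J}
For every $n$, we are given a partition and random firmly non-expansive maps $J_k\colon H\to H$ that are $\F_{t_{k+1}}$-measurable, and $\max_k\alpha_k\to0$ as $n\to\infty$. For every $(z,v)\in A$, there are points $z^n\to z$ and square integrable $\F_{t_{k+1}}$-measurable vectors $p_k$ such that $d_k=p_k-J_kp_k$ has the following properties:
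\begin{itemize}
\item $d_k$ is independent of $\F_{t_k}$;
\item $\sum_k\|\E[d_k]-\alpha_kv\|\to0$;
\item $\sum_k\E[r_k]\to0$, where $r_k=\|d_k\|^2+\|J_kp_k-z^n\|^2$.
\end{itemize}
\end{assumption}

We call such a scheme \emph{consistent}. The exact resolvents are consistent, with $z^n=z$ and $p_k=z+\alpha_kv$. From now on, $\xi$ takes values in a standard Borel space and $f$ is a normal convex integrand. Thus $f(\cdot,\xi)\colon H\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, and its resolvents are measurable in $\xi$.

\begin{theorem}\label{thm:approx}
Let Assumptions~\ref{ass:A} and~\ref{ass:J} hold, and suppose that $B=P_AB$. Then the iterates
\begin{equation}\label{eq:scheme}
  w^{k+1}=J_k\big(w^k+\alpha_ka(w^k)+B(w^k)\Delta W_k\big),\qquad w^0=x_0,
\end{equation}
satisfy $\E\big[\max_k\|w^k-X_{t_k}\|^2\big]\to0$ as $n\to\infty$. Assumption~\ref{ass:J} holds in each of the following cases.
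\begin{enumerate}[label=(\alph*)]
\item $J_k=(I+\alpha_kA_n)^{-1}$ and $\max_k\alpha_k\to0$, where the $A_n$ are maximal monotone and $(I+A_n)^{-1}\to(I+A)^{-1}$ pointwise.
\item $A=\partial F$ with $F=\E_\xi[f(\cdot,\xi)]$, $\alpha_k=T/n$ and $J_k=(I+\alpha_k\partial f(\cdot,\xi^k))^{-1}$. Here $\xi^k$ is a copy of $\xi$ that is $\F_{t_{k+1}}$-measurable and independent of $\F_{t_k}$. Further, $f(w_0,\xi)$ is integrable for some $w_0$, and $f(w,\xi)\ge-c_0(\xi)-c_1(\xi)\|w\|$ for all $w$, with $c_0\in L^1$ and $c_1\in L^2$.
\end{enumerate}
\end{theorem}

For the last theorem, we return to the optimization method \eqref{eq:SPI}.

\begin{assumption}\label{ass:f}
The integrand $f$ satisfies the following conditions.
\begin{itemize}
\item The function $f(\cdot,\xi)-\frac{\mu_\xi}{2}\|\cdot\|^2$ is convex, where $\mu_\xi\ge0$ and $\mu=\E[\mu_\xi]\in(0,\infty)$.
\item There are $w^*\in H$ and a square integrable $g(\xi)\in\partial f(w^*,\xi)$ with mean zero. Its covariance operator is denoted by $\Sigma$.
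\item There is a maximal monotone $A$ such that for every $(z,v)\in A$ and $t>0$ there are $z_t\in H$ and a square integrable $g_t(\xi)\in\partial f(w^*+tz_t,\xi)$ with
\begin{equation*}
  z_t\to z,\qquad t^{-1}\E[g_t]\to v,\qquad \E\|g_t-g\|^2\to0\qquad\text{as }t\downarrow0 .
\end{equation*}
\item Almost surely, $g(\xi)\in H_A$.
\end{itemize}
\end{assumption}

\begin{remark}
The operator $A$ is a directional derivative of $\partial F$ at $w^*$. Suppose, as in \cite{ESW}, that the gradients are locally Lipschitz uniformly in $\xi$, and let them be defined on all of $H$. If $\nabla F$ has one-sided directional derivatives $Az$ at $w^*$, then $A$ is Lipschitz and monotone on $H$, hence maximal. The last two conditions then hold with $z_t=z$ and $H_A=H$.
\end{remark}

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:f} hold. Let $w^k$ be given by \eqref{eq:SPI} with a fixed $w^1\in H$, independent copies $\xi^k$ of $\xi$, and $\alpha_k=\eta/k$ with $\eta>\frac1{2\mu}$. Let $Y$ be the solution of
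\begin{equation}\label{eq:OU}
  \mathrm{d}Y+AY\diff{t}\ni\frac{1}{2\eta}Y\diff{t}+\sqrt\eta\,\Sigma^{1/2}\diff{W},\qquad Y_0=0,
\end{equation}
with $U=H$. Then the laws of $Y_T$ as $T\to\infty$ and of $\sqrt k(w^k-w^*)$ as $k\to\infty$ converge to the same measure $\nu$ in the quadratic Wasserstein distance on $H$. In particular,
\begin{equation*}
  \lim_{k\to\infty}k\,\E\|w^k-w^*\|^2=\int_H\|x\|^2\,\nu(\mathrm{d}x).
\end{equation*}
\end{theorem}

The idea of the proofs is as follows. All that we know about a scheme or a solution is how its distance to a fixed point $z$ changes, for $(z,v)\in A$. Such inequalities can be averaged, so they also control the distance to a moving convex combination $Z=\sum_i\lambda_iz_i$. We put weight $1-\delta$ on a solution driven by smoothed noise. The remaining weight $\delta$ is shared among finitely many fixed points, and shifting it between them reproduces the rough part of the noise. The resulting process solves the inclusion up to a defect of order $\delta$. Every consistent scheme and every solution must then stay close to it.

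\section{Preliminaries}\label{sec:prel}

Throughout this section, Assumptions~\ref{ass:A} and~\ref{ass:J} hold and the input is given. For an input $R$, let $w^0=x_0$ and $w^{k+1}=J_k(w^k+R_{t_{k+1}}-R_{t_k})$. We define the right-continuous process
\begin{equation*}
  \Gamma^n(R)_t=w^k+R_t-R_{t_k}\quad\text{for }t_k\le t<t_{k+1},\qquad\Gamma^n(R)_T=w^K .
\end{equation*}
We begin with a one-step inequality and a priori bounds.

\begin{lemma}\label{lem:stab}
With the notation of Assumption~\ref{ass:J}, every $x\in H$ satisfies
\begin{equation}\label{eq:onestep}
  \|J_kx-z^n\|^2\le\|x-z^n\|^2-2(d_k,x-z^n)+r_k .
\end{equation}
For $q\in\{2,4\}$, $t\le T$ and all inputs $R,R'$, we have
\begin{equation}\label{eq:stab}
  \E\sup_{s\le t}\|\Gamma^n(R)_s-\Gamma^n(R')_s\|^q\le C\,\E\big[Q_t(R-R')^{q/2}\big],
\end{equation}
where $C$ depends only on $T$. Moreover, $\sup_n\E\|\Gamma^n(0)\|_\infty^2<\infty$, and for each fixed $R$ the sequence $\|\Gamma^n(R)\|_\infty^2$ is uniformly integrable.
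\end{lemma}

\begin{proof}
Put $y=x-J_kx-d_k$ and $e=J_kp_k-z^n$. Then $J_kx-J_kp_k=x-p_k-y$, and firm non-expansiveness gives
\begin{align*}
  \|J_kx-z^n\|^2&\le\|x-p_k\|^2-\|y\|^2+2(x-p_k-y,e)+\|e\|^2\\
  &=\|x-z^n-d_k\|^2-\|y\|^2-2(y,e)\le\|x-z^n-d_k\|^2+\|e\|^2 .
\end{align*}
This is \eqref{eq:onestep}.

The norm of $D=\Gamma^n(R)-\Gamma^n(R')$ does not increase at the grid points. It\^o's formula between these points therefore yields
\begin{equation*}
  \|D_t\|^2\le2\int_0^t(D,\mathrm{d}(R-R'))+\qv{R-R'}_t .
\end{equation*}
The Burkholder--Davis--Gundy and Young inequalities give \eqref{eq:stab}. The supremum can be absorbed into the left-hand side because $\sup_{s\le t}\|D_s\|\le2K\sup_{s\le t}\|R_s-R_s'\|$.

Now let $R=0$, fix $(z,v)\in A$ and put $S=\max_k\|w^k-z^n\|$, which is square integrable. Let $m^*$ be the maximal modulus of the martingale $\sum_{j<k}(d_j-\E[d_j],w^j-z^n)$. Since $\sum_k\|\E[d_k]\|$ is bounded, summing \eqref{eq:onestep} and using Young's and Doob's inequalities gives
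\begin{equation*}
  S^2\le C+4m^*+2\sum_kr_k,\qquad \E[m^*]\le2\Big(\E[S^2]\sum_k\E[r_k]\Big)^{1/2}.
\end{equation*}
Hence $\E[S^2]$ is bounded and $4m^*+2\sum_kr_k\to0$ in $L^1$, so $S^2$ is uniformly integrable. For a general $R$, let $R'$ be $R$ stopped when $Q_t(R)$ reaches a level $L$. By \eqref{eq:stab}, $\|\Gamma^n(R')-\Gamma^n(0)\|_\infty$ is bounded in $L^4$. Also, $\|\Gamma^n(R)-\Gamma^n(R')\|_\infty\to0$ in $L^2$ as $L\to\infty$, uniformly in $n$. This proves the last claim.
\end{proof}

A \emph{mixture} consists of finitely many pairs $(z_i,v_i)\in A$ and weights $\lambda_i(t)\ge0$ with $\sum_i\lambda_i=1$, such that $\lambda(0)$ is deterministic and $\lambda-\lambda(0)$ is a finite-dimensional input. We associate with it the processes
\begin{equation*}
  Z=\sum_i\lambda_iz_i,\qquad V=\sum_i\lambda_iv_i,\qquad R^Z=Z-Z_0+\int_0^\cdot V\diff{s},
\end{equation*}
and the \emph{defect}
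\begin{equation}\label{eq:defect}
  \gamma=\sum_i\lambda_i(v_i,z_i-Z)=\frac12\sum_{i,j}\lambda_i\lambda_j(v_i-v_j,z_i-z_j)\ge0 .
\end{equation}
Thus $\mathrm{d}Z+V\diff{t}=\mathrm{d}R^Z$, and $\gamma$ measures the failure of $V\in AZ$. For every $x\in H$,
\begin{equation}\label{eq:average}
  \sum_i\lambda_i(v_i,x-z_i)=(V,x-Z)-\gamma .
\end{equation}

Theorem~\ref{thm:law} requires estimates that are uniform in the input. We call a family $\RR$ of tangential inputs with a common drift $b$ \emph{admissible} if its martingale parts satisfy the following conditions:
\begin{enumerate}[label=(R\arabic*)]
\item the variables $\qv{M}_T$ are uniformly integrable;
\item for every $\eps>0$, there is an orthogonal projection $P$ onto a finite-dimensional subspace of $H_A$ with $\sup_\RR\E\|(I-P)M_T\|^2\le\eps$;
\item for every $\rho>0$, $\sup_\RR\P\big(\sup_{|t-s|\le h}\|M_t-M_s\|\ge\rho\big)\to0$ as $h\to0$.
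\end{enumerate}
A single tangential input forms an admissible family. The next lemma is the central step of the paper.

\begin{lemma}\label{lem:mixture}
Let $\RR$ be admissible and $\eps>0$. For every $R\in\RR$, there is a mixture with
\begin{equation*}
  \|Z_0-x_0\|\le\eps,\qquad|R^Z-R|\le\eps,\qquad\E\int_0^T\gamma\diff{s}\le\eps^2 .
\end{equation*}
The pairs $(z_i,v_i)$ do not depend on $R$, and $|\lambda-\lambda(0)|$ is bounded on $\RR$. The martingale part of $\lambda$ is a stochastic integral with respect to $M$.
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many noise directions.} Choose $y_0\in\dom A$ with $\|y_0-x_0\|\le\eps/4$. Choose a predictable step process $b'$ on a dyadic grid of $[0,T]$, with finitely many values, such that $\E\int_0^T\|b-b'\|^2\diff{s}\le(\eps/4)^2$. By (R1), (R2) and density, there is a finite-dimensional subspace $H_1$ of the algebraic span of $\dom A-\dom A$ whose projection $P_1$ satisfies $|M-P_1M|\le\eps/4$ on $\RR$.

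Take $(z_1,v_1),\dots,(z_l,v_l)\in A$ such that $H_1$ is contained in the span of the differences $z_i-z_j$, and let $\bar z=\frac1l\sum_iz_i$. There is an affine map $\theta\colon H_1\to\R^l$ with
\begin{equation*}
  \theta_i(0)=\frac1l,\qquad\sum_i\theta_i(e)=1,\qquad\sum_i\theta_i(e)z_i=\bar z+e .
\end{equation*}
Fix $\rho\in(0,1]$ such that all $\theta_i(e)\ge0$ for $\|e\|\le\rho$. For such $e$ and every $(y,u)\in A$, monotonicity gives
\begin{equation}\label{eq:interior}
  (u,y-\bar z-e)=\sum_i\theta_i(e)(u,y-z_i)\ge\sum_i\theta_i(e)(v_i,y-z_i)\ge-C(1+\|y\|).
\end{equation}
In this proof, $C$ may depend on the choices made so far. It does not depend on $R\in\RR$ or on the parameters $\delta$ and $h$ introduced next.

\emph{Step 2: smoothing the noise.} Let $\delta\in(0,\frac12)$ and $\kappa=\delta\rho/9$. Let $s_j=jh$ be a dyadic grid that refines the grid of $b'$. Define a martingale $\tilde M$ with $\tilde M_0=0$ as follows. On $[s_j,s_{j+1}]$, it has the increments of $P_1M$ until $\|P_1(M_t-M_{s_j})\|$ reaches $\kappa$, and it is constant for the rest of that interval. The quantity $\qv{P_1M-\tilde M}_T$ is at most $\qv{M}_T$, and it vanishes if no stopping occurs. By (R1) and (R3), we can therefore fix $h$ such that $|P_1M-\tilde M|\le\delta$ on $\RR$.

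The process $\tilde M$ stays in the ball of radius $\kappa T/h$ in $H_1$. Let $\pi$ be a Borel map from this ball to a finite subset of $H_1$ with $\|\pi(e)-e\|\le\kappa$ and $\pi(0)=0$. Let $m$ be the piecewise linear process with $m_0=0$ and $m_{s_{j+1}}=\pi(\tilde M_{s_j})$. Its path on $[s_j,s_{j+1}]$ is $\F_{s_j}$-measurable, and
\begin{equation}\label{eq:N}
  N=\tilde M-m\qquad\text{satisfies}\qquad\|N\|_\infty\le3\kappa=\delta\rho/3 .
\end{equation}

\emph{Step 3: the smoothed equation.} The forcing $\varphi=b'+\dot m$ is constant and $\F_{s_j}$-measurable on $(s_j,s_{j+1}]$; at $t=0$ we give it its first value. Its paths belong to a finite set that does not depend on $R$. Solve $\dot y+Ay\ni\varphi$ pathwise from $y_0$, and let $u_t$ be the point of $Ay_t$ closest to $\varphi_t$. We apply \cite[Th\'eor\`eme~3.1]{Brezis} on each grid interval. It states that $y$ is Lipschitz and stays in $\dom A$, that $\dot y=\varphi-u$ almost everywhere, and that $u$ is bounded and is right-continuous inside the interval. The pair $(y_t,u_t)$ is $\F_{s_j}$-measurable for $t\le s_{j+1}$.

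The bounded process $\hat y=y+N$ satisfies $\mathrm{d}\hat y=(b'-u)\diff{t}+\mathrm{d}\tilde M$. By It\^o's formula,
\begin{equation*}
  \E\|\hat y_t-\bar z\|^2+2\E\int_0^t(u,\hat y-\bar z)\diff{s}
  =\|y_0-\bar z\|^2+2\E\int_0^t(b',\hat y-\bar z)\diff{s}+\E\qv{\tilde M}_t .
\end{equation*}
We bound the integral on the left from below by \eqref{eq:interior} with $e=-N$. Gr\"onwall's inequality then gives the first of the following bounds, and the identity gives the second:
\begin{equation}\label{eq:energy}
  \sup_{t\le T}\E\|y_t\|^2\le C,\qquad\E\int_0^T(u,\hat y-\bar z)\diff{s}\le C .
\end{equation}

\emph{Step 4: mixing.} Put $e_t=(1-\delta)N_t/\delta$. By \eqref{eq:N}, both $e_t$ and $e_t+2N_t$ have norm at most $\rho$. Give weight $1-\delta$ to the moving pair $(y_t,u_t)$ and weight $\delta\theta_i(e_t)$ to $(z_i,v_i)$. With $Z$, $R^Z$ and $\gamma$ defined as for a mixture, we get
\begin{equation*}
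  Z=(1-\delta)\hat y+\delta\bar z,\qquad
  R^Z=(1-\delta)\Big(\int_0^\cdot b'\diff{s}+\tilde M\Big)+\delta\int_0^\cdot\sum_i\theta_i(e)v_i\diff{s}.
\end{equation*}
Hence $\|Z_0-x_0\|\le\eps/4+C\delta$ and $|R^Z-R|\le\eps/2+C\delta$. The second expression in \eqref{eq:defect} shows that
\begin{equation*}
  \gamma\le\delta\sum_i\theta_i(e)(u-v_i,y-z_i)+C\delta^2\le\delta\,(u,y-\bar z-e)+C\delta(1+\|y\|).
\end{equation*}
By \eqref{eq:interior}, applied to $-(e+2N)$,
\begin{equation*}
  (u,y-\bar z-e)=2(u,\hat y-\bar z)-(u,y-\bar z+e+2N)\le2(u,\hat y-\bar z)+C(1+\|y\|).
\end{equation*}
Together with \eqref{eq:energy}, this gives $\E\int_0^T\gamma\diff{s}\le C\delta$. We fix $\delta$ so small that the three required inequalities hold with a positive margin that is uniform on $\RR$.

\emph{Step 5: finitely many pairs.} Take a finer dyadic grid. Between two neighbouring nodes, share the weight $1-\delta$ between the values of $(y,u)$ at these nodes, linearly in time. By Step~3, the weights are adapted, and the nodal values belong to a finite subset of $A$ that does not depend on $R$. The new weights are Lipschitz in time with a deterministic constant, and the weights $\delta\theta_i(e)$ are affine in $\tilde M-m$. We thus have a mixture with the stated structural properties.

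This modification replaces $y$, $u$ and their inner product by their piecewise linear interpolants in the formulas for $Z$, $V$ and $\gamma$. The paths of $u$ are bounded and have at most countably many discontinuities. As the grid is refined, the three interpolants therefore converge boundedly and almost everywhere. The derivative of the interpolant of $y$ converges to $\dot y$ in $L^2(0,T;H)$. Since there are only finitely many paths, the changes in $|R^Z-R|$ and $\E\int_0^T\gamma\diff{s}$ tend to zero uniformly on $\RR$.
\end{proof}

The following estimate turns a small defect into a small distance.

\begin{lemma}\label{lem:compare}
Let $0<\eps\le1$. Let $D$ be adapted and right-continuous with left limits, with $\|D_0\|\le2\eps$. Let $N$ be an input with $|N|\le2\eps$, and let $\gamma\ge0$ satisfy $\E\int_0^T\gamma\diff{s}\le\eps^2$. Suppose that, for a random variable $\Theta$ and all $t\le T$,
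\begin{equation}\label{eq:compare}
  \|D_t\|^2\le\|D_0\|^2+2\int_0^t(D,\mathrm{d}N)+\qv{N}_t+2\int_0^t\gamma\diff{s}+\Theta .
\end{equation}
Then $\P(\|D\|_\infty>\sqrt\eps)\le C\sqrt\eps+\P(\Theta>\eps/2)$, where $C$ depends only on $T$.
\end{lemma}

\begin{proof}
Let $\tau=T\wedge\inf\{t:\|D_t\|>\sqrt\eps\}$. On the event in question, $\|D_\tau\|^2\ge\eps$. Since $\|D\|\le\sqrt\eps$ before $\tau$, the first four terms on the right of \eqref{eq:compare} have $L^1$-norm at most $C\eps^{3/2}$ at $t=\tau$. Markov's inequality completes the proof.
\end{proof}

We can now show that all consistent schemes have a common limit.

\begin{lemma}\label{lem:limit}
For every tangential input $R$, there is a continuous adapted process $\Gamma(R)$, independent of the scheme, such that $\E\|\Gamma^n(R)-\Gamma(R)\|_\infty^2\to0$. For every admissible family $\RR$ and every $\rho>0$,
\begin{equation}\label{eq:uniform}
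  \sup_{R\in\RR}\P\big(\|\Gamma^n(R)-\Gamma(R)\|_\infty>\rho\big)\to0 .
\end{equation}
The processes $Z$ of Lemma~\ref{lem:mixture} satisfy $\|Z-\Gamma(R)\|_\infty\to0$ in probability as $\eps\to0$.
\end{lemma}

\begin{proof}
Fix $\RR$ and $\eps\le1$, and take the mixtures of Lemma~\ref{lem:mixture}. All estimates below are uniform in $R\in\RR$. Let $z_i^n$, $d_{ik}$ and $r_{ik}$ be given by Assumption~\ref{ass:J} for the pair $(z_i,v_i)$. Set
\begin{equation*}
  Z^n=\sum_i\lambda_iz_i^n,\qquad\gamma^n=\sum_i\lambda_i(v_i,z_i^n-Z^n),\qquad N=R-Z^n+Z_0^n-\int_0^\cdot V\diff{s}.
\end{equation*}
Then $Z^n\to Z$ and $\gamma^n\to\gamma$ uniformly. For large $n$, we have $\|x_0-Z_0^n\|\le2\eps$ and $|N|\le2\eps$.

Write $X^n=\Gamma^n(R)$, $D=X^n-Z^n$ and $\Psi_i=\lambda_i(X^n-z_i^n)$. Between grid points, $\mathrm{d}D=\mathrm{d}N+V\diff{t}$. As in \eqref{eq:average}, $(V,D)=\gamma^n+\sum_i(v_i,\Psi_i)$. At $t_{k+1}$, put $x=X^n_{t_{k+1}-}$. By \eqref{eq:onestep}, the jump of $\|D\|^2$ there is
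\begin{equation*}
  \sum_i\lambda_i\big(\|J_kx-z_i^n\|^2-\|x-z_i^n\|^2\big)\le\sum_i\big(r_{ik}-2(d_{ik},\Psi_i(t_{k+1}-))\big).
\end{equation*}
It\^o's formula thus gives \eqref{eq:compare} with $\Theta=2\int_0^T|\gamma^n-\gamma|\diff{s}+\sum_{i,k}r_{ik}+2\sum_i\Theta_i$, where
\begin{equation*}
  \Theta_i=\sup_{t\le T}\Big|\int_0^t(v_i,\Psi_i)\diff{s}-\sum_{t_{k+1}\le t}(d_{ik},\Psi_i(t_{k+1}-))\Big| .
\end{equation*}

We claim that $\Theta_i\to0$ in probability. By Lemma~\ref{lem:stab}, $S=\|X^n-z_i^n\|_\infty$ is bounded in $L^2$. With suprema over $t_k\le t<t_{k+1}$, put
\begin{equation*}
  o_k=\sup\|\Psi_i(t)-\Psi_i(t_k)\|\le\sup\|R_t-R_{t_k}\|+S\sup|\lambda_i(t)-\lambda_i(t_k)| .
\end{equation*}
Doob's inequality for $R$ and $\lambda_i$ shows that $\sum_ko_k^2$ is bounded in probability. Replacing $\Psi_i$ by $\Psi_i(t_k)$ on each interval gives
\begin{align*}
  \Theta_i\le{}&\sum_k\big(\|d_{ik}\|+\alpha_k\|v_i\|\big)o_k+S\Big(\sum_k\|\E[d_{ik}]-\alpha_kv_i\|+\|v_i\|\max_k\alpha_k\Big)\\
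  &+\max_j\Big|\sum_{k<j}\big(d_{ik}-\E[d_{ik}],\Psi_i(t_k)\big)\Big| .
\end{align*}
The first two terms tend to zero in probability by the Cauchy--Schwarz inequality and Assumption~\ref{ass:J}. The last is the maximum of a martingale, and by independence its second moment is at most $4\E[S^2]\sum_k\E[r_{ik}]\to0$. This proves the claim, so $\Theta\to0$ in probability.

Lemma~\ref{lem:compare} now yields
\begin{equation}\label{eq:close}
  \limsup_{n\to\infty}\,\sup_{R\in\RR}\P\big(\|\Gamma^n(R)-Z\|_\infty>2\sqrt\eps\big)\le C\sqrt\eps .
\end{equation}
As $\eps$ is arbitrary, $\Gamma^n(R)$ is a Cauchy sequence in probability for the supremum norm. Its limit satisfies $\P(\|\Gamma(R)-Z\|_\infty>2\sqrt\eps)\le C\sqrt\eps$ for every $R\in\RR$. This proves the last assertion and, with \eqref{eq:close}, also \eqref{eq:uniform}. The processes $Z$ are continuous, adapted and independent of the scheme, so the same holds for $\Gamma(R)$. Mean-square convergence follows from the uniform integrability in Lemma~\ref{lem:stab}.
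\end{proof}

It remains to identify the limit.

\begin{lemma}\label{lem:unique}
For every tangential input $R$, the process $\Gamma(R)$ is the unique integral solution.
\end{lemma}

\begin{proof}
Use the exact resolvents, for which $z^n=z$, $d_k=\alpha_kv$ and $r_k=\alpha_k^2\|v\|^2$. By It\^o's formula and \eqref{eq:onestep}, the process $X^n=\Gamma^n(R)$ satisfies \eqref{eq:Benilan} with the term containing $v$ replaced by
\begin{equation*}
  \sum_{s<t_{k+1}\le t}\big(\alpha_k^2\|v\|^2-2\alpha_k(v,X^n_{t_{k+1}-}-z)\big).
\end{equation*}
By Lemma~\ref{lem:limit}, each term converges in probability. Hence $\Gamma(R)$ satisfies \eqref{eq:Benilan} for fixed $s\le t$, and by continuity for all $s\le t$ simultaneously.

Conversely, let $X$ be an integral solution, and take a mixture from Lemma~\ref{lem:mixture}. We do not know that $X$ is a semimartingale. However, by \eqref{eq:Benilan}, each $q_i=\|X-z_i\|^2-\|z_i\|^2$ is a continuous real semimartingale with
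\begin{equation*}
  \mathrm{d}q_i=-2(v_i,X-z_i)\diff{t}+2(X-z_i,\mathrm{d}R)+\mathrm{d}\qv{R}-\mathrm{d}L_i ,
\end{equation*}
where $L_i$ is non-decreasing. We apply the product rule to $\|X-Z\|^2=\sum_i\lambda_iq_i+\|Z\|^2$. Since $\sum_i\lambda_i=1$ and $q_i=\|X\|^2-2(X,z_i)$,
\begin{equation*}
  \sum_iq_i\diff{\lambda_i}=-2(X,\mathrm{d}Z),\qquad\sum_i\mathrm{d}\qv{\lambda_i,q_i}=-2\diff{\qv{R^Z,R}},
\end{equation*}
where $\qv{\cdot,\cdot}$ is the scalar covariation. Further, $\mathrm{d}\|Z\|^2=2(Z,\mathrm{d}Z)+\mathrm{d}\qv{R^Z}$. Adding $\sum_i\lambda_i\diff{q_i}$ and using \eqref{eq:average}, we obtain
\begin{equation*}
  \mathrm{d}\|X-Z\|^2=2\big(X-Z,\mathrm{d}(R-R^Z)\big)+\mathrm{d}\qv{R-R^Z}+2\gamma\diff{t}-\sum_i\lambda_i\diff{L_i}.
\end{equation*}
Thus \eqref{eq:compare} holds with $\Theta=0$, and $\|X-Z\|_\infty\to0$ in probability as $\eps\to0$. By Lemma~\ref{lem:limit}, $X=\Gamma(R)$.
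\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:unique}, the solutions are the fixed points of $X\mapsto\Gamma(R[X])$ among the continuous adapted processes with $\E\|X\|_\infty^2<\infty$. Passing to the limit in \eqref{eq:stab} gives
\begin{equation*}
  \E\sup_{s\le t}\|\Gamma(R[X])_s-\Gamma(R[X'])_s\|^2\le C\int_0^t\E\|X_s-X_s'\|^2\diff{s}.
\end{equation*}
A power of this map is therefore a contraction, and there is exactly one fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By induction, the iterates \eqref{eq:scheme} are square integrable. They are the grid values of $X^n=\Gamma^n(R^n)$, where $R^n$ has the coefficients $a(w^k)$ and $B(w^k)$ on $[t_k,t_{k+1})$. Let $\omega_n$ be the largest oscillation of $X$ on a grid interval, and put $\phi_n(t)=\E\sup_{s\le t}\|X_s^n-X_s\|^2$. Since $B=P_AB$, inequality \eqref{eq:stab} gives
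\begin{equation*}
  \phi_n(t)\le2\E\|\Gamma^n(R[X])-X\|_\infty^2+C\,\E[\omega_n^2]+C\int_0^t\phi_n(s)\diff{s}.
\end{equation*}
The first term tends to zero by Lemma~\ref{lem:limit}, and the second by dominated convergence. Gr\"onwall's inequality proves the convergence.

Now fix $(z,v)\in A$. In case (a), put $z^n=(I+A_n)^{-1}(z+v)$ and $v^n=z+v-z^n$. Then $(z^n,v^n)\in A_n$ converges to $(z,v)$. With $p_k=z^n+\alpha_kv^n$, we have $J_kp_k=z^n$ and $d_k=\alpha_kv^n$, so the scheme is consistent.

In case (b), we use the Moreau envelopes
\begin{equation*}
  f_\alpha(x,\xi)=\min_y\Big\{f(y,\xi)+\frac1{2\alpha}\|y-x\|^2\Big\},
\end{equation*}
and denote the minimizer by $J_{\alpha,\xi}x$. Comparing with $y=w_0$ and using the lower bound on $f$ shows that $J_{\alpha,\xi}x$ is square integrable and $f_\alpha(x,\xi)$ is integrable. The gradient $(x-J_{\alpha,\xi}x)/\alpha$ of $f_\alpha$ is $\alpha^{-1}$-Lipschitz. Hence $F^\alpha=\E_\xi[f_\alpha(\cdot,\xi)]$ is convex and differentiable, with $\alpha\nabla F^\alpha(x)=\E_\xi[x-J_{\alpha,\xi}x]$. By monotone convergence, $F^\alpha\uparrow F$ as $\alpha\downarrow0$. In particular, $F$ is lower semi-continuous.

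Let $z_\alpha$ minimize $G^\alpha=F^\alpha+\frac12\|\cdot-z-v\|^2$, and let $m_\alpha$ be the minimal value. The limit $G=F+\frac12\|\cdot-z-v\|^2$ has the unique minimizer $z$. For $\beta<\alpha$, strong convexity gives
\begin{equation*}
  G(z)\ge m_\beta\ge G^\alpha(z_\beta)\ge m_\alpha+\tfrac12\|z_\beta-z_\alpha\|^2 .
\end{equation*}
So $m_\alpha$ converges, and $z_\alpha$ converges to some $z'$ with $G^\alpha(z')\le G(z)$ for all $\alpha$. It follows that $z'=z$ and $\nabla F^\alpha(z_\alpha)=z+v-z_\alpha\to v$. Finally, testing the minimum in $f_{2\alpha}(z_\alpha,\xi)$ with $J_{\alpha,\xi}z_\alpha$ gives
\begin{equation*}
  \frac1{4\alpha}\E_\xi\|z_\alpha-J_{\alpha,\xi}z_\alpha\|^2\le m_\alpha-G^{2\alpha}(z_\alpha)\le m_\alpha-m_{2\alpha}\to0 .
\end{equation*}
Assumption~\ref{ass:J} therefore holds with $p_k=z^n=z_{T/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
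By \eqref{eq:normal}, the iterates \eqref{eq:Euler} do not change if $B$ is replaced by $P_AB$. Part (ii) thus follows from Theorem~\ref{thm:approx}.

For (iii), let $R=R[X]$, let $F_\beta$ be the Moreau envelope of $F$, and let $X^\beta$ solve the Lipschitz equation $\mathrm{d}X^\beta=-\nabla F_\beta(X^\beta)\diff{t}+\mathrm{d}R$ from $x_0$. By It\^o's formula, $X^\beta$ is the integral solution for the operator $\nabla F_\beta$. Given $\beta_n\to0$, Lemmas~\ref{lem:limit} and~\ref{lem:unique} let us choose partitions with mesh tending to zero on which the implicit Euler scheme for $\nabla F_{\beta_n}$ is within $1/n$ of $X^{\beta_n}$ in mean square. These schemes are consistent with $A$, because $\nabla F_\beta(z+\beta v)=v$ for $(z,v)\in A$. Hence $\E\|X^\beta-X\|_\infty^2\to0$.

Apply It\^o's formula to $\|X^\beta-Z\|^2$ and use that, for $\beta\le\beta'$,
\begin{equation*}
  (\nabla F_\beta(X^\beta),X^\beta-Z)\ge F_\beta(X^\beta)-F_\beta(Z)\ge F_{\beta'}(X^\beta)-F(Z).
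\end{equation*}
The function $F_{\beta'}$ is continuous with at most quadratic growth, so we may let $\beta\to0$. We then let $\beta'\to0$ by monotone convergence. This gives \eqref{eq:SVI}, and a constant $Z$ gives the integrability of $F(X)$.

Conversely, suppose that $X'$ has the properties in (iii). Take a mixture from Lemma~\ref{lem:mixture} for $R'=R[X']$. Its process $Z$ is allowed in \eqref{eq:SVI}, with $G=b^Z-V$, where $b^Z$ is the drift of $R^Z$. By convexity and \eqref{eq:average},
\begin{equation*}
  F(Z)\le\sum_i\lambda_iF(z_i)\le F(X')-\sum_i\lambda_i(v_i,X'-z_i)=F(X')-(V,X'-Z)+\gamma .
\end{equation*}
When we insert this in \eqref{eq:SVI}, the terms containing $V$ cancel. For almost every $t$, we are left with
\begin{equation*}
  \E\|X_t'-Z_t\|^2\le4\eps^2+\int_0^t\E\|X_s'-Z_s\|^2\diff{s}.
\end{equation*}
Hence $Z\to X'$ in $L^2(\Omega\times[0,T];H)$ as $\eps\to0$. By Lemma~\ref{lem:limit}, $X'=\Gamma(R')$ almost everywhere. Thus $\Gamma(R')$ solves \eqref{eq:SDI}, and it equals $X$ by (i).
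\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We first note that $A$ is a cone. Any two pairs that can be approximated as in Assumption~\ref{ass:f} are monotonically related, by monotonicity of $\partial f(\cdot,\xi)$. If $(z,v)\in A$ and $c>0$, then $(cz,cv)$ is approximated by $cz_{ct}$ and $g_{ct}$. The pair $(0,0)$ is approximated by $0$ and $g$. By maximality, these pairs belong to $A$. Thus Theorem~\ref{thm:main} applies to \eqref{eq:OU}, and the resolvents of $A$ are positively homogeneous.

\emph{Step 1: forgetting the initial steps.} Let $\tilde f(w,\xi)=f(w^*+w,\xi)-(g(\xi),w)$ and $\tilde J_k=(I+\alpha_k\partial\tilde f(\cdot,\xi^k))^{-1}$. The error $e^k=w^k-w^*$ satisfies
\begin{equation}\label{eq:error}
  e^{k+1}=\tilde J_k\big(e^k-\alpha_kg(\xi^k)\big).
\end{equation}
The map $\tilde J_k$ fixes $0$, and its squared Lipschitz constant is at most $q_k=(1+\alpha_k\mu_{\xi^k})^{-2}$. Since $0\le1-q_k\le\min(1,2\alpha_k\mu_{\xi^k})$, dominated convergence gives $\E[1-q_k]=2\mu\alpha_k+o(\alpha_k)$ and $\E[(1-q_k)^2]=o(\alpha_k)$. Put $\sigma^2=\E\|g\|^2$. As $g$ has mean zero, every $e\in H$ satisfies
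\begin{equation*}
  2\alpha_k\big|(e,\E[q_kg(\xi^k)])\big|=2\alpha_k\big|(e,\E[(1-q_k)g(\xi^k)])\big|\le\E[(1-q_k)^2]\|e\|^2+\alpha_k^2\sigma^2 .
\end{equation*}
Fix $1<\kappa<2\mu\eta$. For large $k$, we obtain $\E[q_k]\le1-\kappa/k$ and
\begin{equation*}
  \E\|e^{k+1}\|^2\le(1-\kappa/k)\,\E\|e^k\|^2+2\eta^2\sigma^2/k^2 .
\end{equation*}
By induction, $\E\|e^k\|^2\le C/k$.

Now fix $T>0$, and put $\delta=\mathrm{e}^{-T/\eta}$ and $k_0=\lceil\delta n\rceil$. Let $\hat e^k$ follow \eqref{eq:error} from $\hat e^{k_0}=0$. Since $\|e^{k+1}-\hat e^{k+1}\|^2\le q_k\|e^k-\hat e^k\|^2$, we have
\begin{equation}\label{eq:restart}
  \limsup_{n\to\infty}n\,\E\|e^n-\hat e^n\|^2\le C\delta^{\kappa-1},
\end{equation}
with $C$ independent of $T$.

\emph{Step 2: a consistent scheme.} For large $n$, partition $[0,T]$ into intervals indexed by $k_0\le k<n$, with lengths proportional to $\alpha_k$. The factor of proportionality tends to $1$. The vectors $x^k=\sqrt n\,\hat e^k$ satisfy
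\begin{equation*}
  x^{k+1}=J_k\big(x^k-\sqrt n\,\alpha_kg(\xi^k)\big),\qquad J_kx=\sqrt n\,\tilde J_k(x/\sqrt n).
\end{equation*}
Only their laws matter, so we may realize the samples on the Wiener space. Write $\xi=\psi(\beta_1)$ in law, where $\psi$ is Borel and $\beta$ is a scalar Brownian motion. Then $G_u=\E[g(\psi(\beta_1))\mid\beta_s,\,s\le u]$, $0\le u\le1$, is a continuous square integrable martingale in $H_A$. On the $k$th interval, rescale the increments of the first coordinate of $W$ to obtain a copy of $\beta$, and with it copies $\xi^k$ and $G^k$. Let $M^n$ be the concatenation of the martingales $-\sqrt n\,\alpha_kG^k$. Then $x^n=\Gamma^n(M^n)_T$, with initial value $0$.

Given $(z,v)\in A$, take $t=n^{-1/2}$ in Assumption~\ref{ass:f} and set
\begin{equation*}
  z^n=z_t,\qquad p_k=z_t+\sqrt n\,\alpha_k(g_t-g)(\xi^k).
\end{equation*}
Then $J_kp_k=z^n$ and $\E[d_k]=\alpha_kt^{-1}\E[g_t]$. Moreover, $\sum_k\E[r_k]=\sum_kn\alpha_k^2\,\E\|g_t-g\|^2\to0$, because $n\alpha_k^2\le C/n$. So the scheme is consistent.

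\emph{Step 3: an admissible family.} The variable $\qv{M^n}_T$ is a combination of copies of $\qv{G}_1$ with non-negative coefficients of bounded sum. This gives (R1). Condition (R2) follows from $\E\|(I-P)M_T^n\|^2\le C\,\E\|(I-P)g\|^2$.

For (R3), stop each $G^k$ when its quadratic variation reaches $L$, and call the resulting concatenation $M^{n,L}$. Then $\sup_n|M^n-M^{n,L}|\to0$ as $L\to\infty$. On an interval of length $h$, $\qv{M^{n,L}}$ increases by at most $C_L(h+1/n)$. The Burkholder--Davis--Gundy inequality for fourth moments therefore gives
\begin{equation*}
  \limsup_{n\to\infty}\P\Big(\sup_{|t-s|\le h}\|M^{n,L}_t-M^{n,L}_s\|\ge\rho\Big)\le C_Lh\rho^{-4}.
\end{equation*}
Doob's inequality for $M^n-M^{n,L}$ and the continuity of each $M^n$ now give (R3). Since $\Gamma^n(0)=0$, the same decomposition and \eqref{eq:stab} show that $\|x^n\|^2$ is uniformly integrable.

\emph{Step 4: the limit.} The $k$th interval lies at time $s=T-\eta\ln(n/k)+o(1)$, and the increment of $M^n$ over it has covariance $\alpha_k\eta(n/k)\Sigma$. By the Lindeberg central limit theorem and (R2), the finite-dimensional distributions of $M^n$ converge to those of
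\begin{equation*}
  M=\int_0^\cdot\sqrt\eta\,\mathrm{e}^{(T-s)/(2\eta)}\,\Sigma^{1/2}\diff{W_s}.
\end{equation*}
Adding $M$ to the family keeps it admissible. By \eqref{eq:uniform}, $x^n-\Gamma(M^n)_T\to0$ in probability. We apply \eqref{eq:uniform} again, now to the exact implicit Euler scheme with a constant step $h$. As $h\to0$, its final value approximates $\Gamma(\cdot)_T$ in probability, uniformly on the family. For fixed $h$, that value is a continuous function of finitely many increments of the input. Consequently, $x^n\to\Gamma(M)_T$ in law. By uniform integrability, the convergence also holds in the quadratic Wasserstein distance $\mathcal W_2$.

To identify $\Gamma(M)_T$, let $\bar x^j$ be the implicit Euler iterates for $M$ at the times $s_j=jh$, and put $y^j=\mathrm{e}^{(s_j-T)/(2\eta)}\bar x^j$. By homogeneity,
\begin{equation*}
  y^{j+1}=(I+hA)^{-1}\Big(\mathrm{e}^{h/(2\eta)}y^j+\int_{s_j}^{s_{j+1}}\sqrt\eta\,\mathrm{e}^{(s_{j+1}-s)/(2\eta)}\,\Sigma^{1/2}\diff{W_s}\Big).
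\end{equation*}
This is the scheme \eqref{eq:Euler} for \eqref{eq:OU} with both coefficients multiplied by factors $1+O(h)$. By \eqref{eq:stab} and Gr\"onwall's inequality, the two schemes have the same limit. Hence $\Gamma(M)_T=Y_T$.

Together with \eqref{eq:restart}, we have shown that for every $T$,
\begin{equation*}
  \limsup_{n\to\infty}\mathcal W_2\big(\mathrm{law}(\sqrt n\,e^n),\mathrm{law}(Y_T)\big)\le C\,\mathrm{e}^{-(\kappa-1)T/(2\eta)} .
\end{equation*}
Both families are thus Cauchy in the complete metric $\mathcal W_2$, and they have the same limit.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Singular diffusion.} Let $H=L^2(\mathcal O)$ for a bounded polyhedral Lipschitz domain $\mathcal O$, and let $F$ be the total variation on $\mathcal O$. Then $H_A=H$. Theorem~\ref{thm:main} gives a unique stochastic total variation flow for every Lipschitz $B\colon H\to\mathcal L_2(U,H)$, with no spatial regularity of the noise. The restrictions of $F$ to continuous piecewise linear functions on shape-regular meshes converge to $F$ in the sense of Mosco as the mesh size tends to zero. Their resolvents therefore converge \cite{Attouch}. By Theorem~\ref{thm:approx}(a), the fully discrete method converges in mean square, with no relation between the mesh size and the time step.

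\emph{Randomized domain decomposition.} Let $1<p<\infty$, and let $\chi_1,\dots,\chi_l$ be a continuous non-negative partition of unity on $\mathcal O$. Put $f(w,j)=\frac lp\int_{\{\chi_j>0\}}\chi_j|\nabla w|^p$, with the value $\infty$ if the weak gradient does not exist on that set. For uniformly distributed $j$, the mean is the $p$-Dirichlet energy. Theorem~\ref{thm:approx}(b) shows that solving one random subdomain problem per step converges to the stochastic $p$-Laplace flow with Neumann conditions, for every initial value in $L^2(\mathcal O)$. This kind of splitting is suggested in \cite{ESW}.

\emph{Limit laws.} Let $f(w,\xi)=\frac12\|A_\xi^{1/2}(w-w^*)\|^2+(g(\xi),w)$, with $g$ and $\mu_\xi$ as in Assumption~\ref{ass:f} and self-adjoint, possibly unbounded operators $A_\xi\ge\mu_\xi$. Suppose that a self-adjoint $A$ has a core of vectors $z$ with $\E\|A_\xi z\|^2<\infty$ and $\E[A_\xi z]=Az$. On this core, we can take $z_t=z$ and $g_t=g+tA_\xi z$, and a diagonal argument extends the condition to the whole graph. Theorem~\ref{thm:law} then gives a Gaussian limit.

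For a non-Gaussian limit, let $H=\R$, let $\xi$ have mean zero and variance $\sigma^2>0$, and let $f(w,\xi)=\frac12(w-\xi)^2$ for $w\ge0$ and $\infty$ otherwise. Then $A$ is the identity plus the normal cone of $[0,\infty)$, and \eqref{eq:OU} is a reflected Ornstein--Uhlenbeck process. The measure $\nu$ is the law of the modulus of a centred Gaussian variable with variance $\eta^2\sigma^2/(2\eta-1)$.

\emph{Non-tangential noise.} The condition $B=P_AB$ cannot be removed from Theorem~\ref{thm:approx}. The reason is the classical behaviour of Brownian motion in a thin cone. Let $H=U=\R^2$, $a=0$, $B=I$ and $x_0=0$. Let $A_n$ be the normal cone operator of $\{|x_2|\le x_1/n\}$, and let $A$ be that of the ray $\{x_1\ge0,\ x_2=0\}$. The resolvents are projections, and they converge.

The solution $X^{(n)}$ for $A_n$ is reflected Brownian motion. In a cone, the reflection is orthogonal to the position, so It\^o's formula gives $\E\|X^{(n)}_T\|^2=2T$. The solution for $A$ only feels one coordinate of the noise, and $\E\|X_T\|^2=T$. By Theorem~\ref{thm:main}, we may choose partitions so fine that the implicit Euler scheme for $A_n$ is within $1/n$ of $X^{(n)}$ in mean square. This scheme is consistent with $A$, but it does not converge to $X$ in mean square.

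\section{Conclusions}\label{sec:concl}

The implicit Euler method converges for every maximal monotone drift on a separable Hilbert space also in the presence of Lipschitz, Hilbert--Schmidt noise. Its limit is determined by inequalities against constant points of the graph and, for subdifferentials, by the stochastic variational inequality. For tangential noise, the limit is stable under approximation and random splitting of the operator. Under Assumption~\ref{ass:f}, this sharpens the $1/k$ bound for SPI to a limit law with an exact constant.

The convergence in Theorems~\ref{thm:main} and~\ref{thm:approx} comes without a rate, and noise that is not Hilbert--Schmidt is not covered. Theorem~\ref{thm:law} does not treat noise in directions orthogonal to $H_A$, which can occur at strictly active constraints. The last example shows that for such noise, consistency alone does not determine the limit.

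\end{document}
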